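\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Lin}{Lin}
\DeclareMathOperator{\Bayes}{Bayes}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Linear Filtering with Total Positivity:\\
Near-Optimal Denoising up to a Constant Factor in the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear filtering of node features often rivals deep graph networks, but the known
explanations mostly concern block models, trees, or Gaussian fields. Here we give a
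guarantee that assumes nothing about the graph. Let the noiseless feature be a finitely
valued random vector in $[0,1]^n$ that is totally positive (MTP$_2$), a general form of
homophily which allows interactions of any order and strength. We prove that, given any
observation carrying $I$ nats about the feature, the posterior mean is within mean
squared error $\epsilon$ per node of a fixed affine subspace of dimension
$O(I/\epsilon^{13})$. It follows that the best linear filter at Gaussian noise level
$\sigma$ has error at most $\epsilon$ above that of the best nonlinear method at noise
level $C\sigma/\epsilon^{7}$, where $C$ is an absolute constant. With a further factor
$\sqrt r$, this covers the class indicators of zero-field homophilous Potts models with
$r$ classes on every weighted graph. It also covers two heterophilous classes on every
bipartite graph. By contrast, we construct heterophilous networks of bounded degree on
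which nonlinear methods tolerate noise variance of order $n/\log n$, while linear filters
tolerate only a constant.
\end{abstract}

\section{Introduction}
Many methods for node classification denoise the node features using the graph, and then
apply a simple classifier. In simple graph convolution (SGC)~\citep{wu2019}, the denoiser
is a fixed linear map. \citet{chanpuriya2022} fit a polynomial filter to each feature by
least squares, and find that the resulting method, adaptive simple graph convolution
(ASGC), competes with deep models on both homophilous and heterophilous benchmarks. Their
work raises a basic question: for which networks is nonlinear processing really
unnecessary?

Their analysis suggests a mechanism. On the expected adjacency matrix of a block model,
ASGC projects the feature onto a fixed subspace of low dimension, which retains the signal
and discards most of the noise. In that model the subspace is present by assumption. On a
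general graph, it is unclear why such a subspace should exist. A signal can be easy to
denoise and yet have its variance spread over all $n$ directions, as error-correcting
codes do.

We prove that total positivity forces the subspace to exist. For every totally positive,
finitely valued signal in $[0,1]^n$, whatever can be predicted from $I$ nats of
information lies, up to error $\epsilon$ per node, in $O(I/\epsilon^{13})$ fixed
dimensions (Theorem~\ref{thm:main}). The bound does not involve the number of nodes, the
degrees, or the strength of the interactions. In particular, it requires no decay of
correlations. In terms of compression, principal component analysis with
$O(H/\epsilon^{13})$ components comes within $\epsilon$ of every $H$-bit encoding of such
a signal.

For denoising these signals, nonlinearity is therefore worth at most a constant factor in
the noise level, at any fixed accuracy. Even at equal noise, the best linear filter is
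within $\epsilon$ of optimal at all but $O(\epsilon^{-1}\log(2/\epsilon))$ of the levels
$\sigma=2^j$ (Theorem~\ref{thm:filter}). We deduce guarantees for node classification in
zero-field Potts models, either with any fixed number of homophilous classes on any graph,
or with two heterophilous classes on a bipartite graph (Theorem~\ref{thm:potts}). Some
restriction on heterophily is necessary: on graphs with odd cycles, the gap in tolerable
noise variance can be of order $n/\log n$ (Theorem~\ref{thm:frustration}).

\section{Background}
\paragraph{Preliminaries} A weighted graph on $n$ nodes has a symmetric adjacency matrix
$\bm A$ with nonnegative entries. We write $\vee$ and $\wedge$ for the entrywise maximum
and minimum. Logarithms are natural unless marked, $I(\cdot\,;\cdot)$ is mutual
information, and $D(\cdot\,\|\,\cdot)$ is relative entropy. The letter $C$ denotes an
absolute constant, which may change between occurrences.

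For a random vector $\bm b\in\mathbb R^N$, let
$\norm{\bm b}_*=\tr\big((\E\,\bm b\bm b^\top)^{1/2}\big)$. This is the nuclear norm of the
operator $\bm u\mapsto\bm u^\top\bm b$ from $\mathbb R^N$ to $L^2$. Hence it is a norm,
and conditional expectation does not increase it. If the entries of $\bm b$ span a space of
dimension at most $k$, and each of $e_1,\dots,e_N$ is zero or a distinct member of an
orthonormal system in $L^2$, then
\begin{equation}\label{eqn:nuclear}
\sum\nolimits_i\E[b_ie_i]\le\norm{\bm b}_*\le\big(k\,\E\norm{\bm b}_2^2\big)^{1/2}.
\end{equation}

\paragraph{Simple graph convolution} SGC multiplies each feature by a power of a
normalized adjacency matrix. ASGC instead uses a polynomial in the normalized adjacency
matrix, chosen so that the output approximates the input, with a penalty that discourages
the identity map. Neither filtering step uses the labels.

\paragraph{Total positivity} A finitely valued random vector is \emph{totally positive}
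if its probability mass function $p$ satisfies
\begin{equation}\label{eqn:tp}
p(\bm a)\,p(\bm b)\le p(\bm a\vee\bm b)\,p(\bm a\wedge\bm b)
\qquad\text{for all }\bm a,\bm b.
\end{equation}
This condition is also called MTP$_2$ or log-supermodularity~\citep{karlin1980}. It says
that nodes tend to agree, whatever values the other nodes take. Examples include all
ferromagnetic Ising models, with arbitrary external fields and hidden nodes.

The four functions theorem~\citep{ahlswede1978} implies that, if a nonnegative function on
a finite distributive lattice satisfies Equation~\ref{eqn:tp}, then
$p(\mathcal A)p(\mathcal B)\le p(\mathcal A\vee\mathcal B)p(\mathcal A\wedge\mathcal B)$
for all sets $\mathcal A,\mathcal B$. Here $\mathcal A\vee\mathcal B$ and
$\mathcal A\wedge\mathcal B$ are the sets of pairwise joins and meets. We use three
standard consequences.
\begin{enumerate}
\item[(P1)] Total positivity is preserved by deleting or repeating coordinates, by
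conditioning on their values, and by applying a nondecreasing function to each coordinate.
\item[(P2)] Nondecreasing functions of a totally positive vector have nonnegative
covariance~\citep{fkg1971}.
\item[(P3)] For totally positive bits with full support, the conditional probability that
one bit is $1$, given any set of the others, is nondecreasing in their values.
\end{enumerate}
Let $a,a_1,\dots,a_m$ be nondecreasing $\{0,1\}$-valued functions of a totally positive
vector, and let $g:\{0,1\}^m\to\{0,1\}$ be arbitrary. Then $\sum_ja_j-g(a_1,\dots,a_m)$ is
nondecreasing, so $\Cov(a,g)\le\sum_j\Cov(a,a_j)$ by (P2). This argument is due to
\citet{newman1980}. Since $\Pr[a\ne g]\ge\Var(a-g)$, it gives
\begin{equation}\label{eqn:newman}
\Pr[a\ne g(a_1,\dots,a_m)]\ge\Var(a)-2\sum\nolimits_j\Cov(a,a_j).
\end{equation}

\section{Methodology}
\paragraph{Linear and Bayes filters} Let $\bm f^1,\dots,\bm f^d\in[0,1]^n$ be random
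noiseless features. We observe $\bm x^a=\bm f^a+\bm\eta^a$, where the noise vectors
$\bm\eta^a\sim\mathcal N(0,\sigma^2\bm I)$ are independent of each other and of the
features. As in ASGC, each feature is filtered separately:
\[
\bm x^a_{\mathrm{lin}}=\E\bm f^a+\bm W_a(\bm x^a-\E\bm f^a).
\]
The matrices $\bm W_a$ are fixed before the data are seen. We compare the best such filter
with the best function of all the observations:
\begin{align*}
\Lin(\sigma)&=\frac1{nd}\sum\nolimits_a\min_{\bm W_a}
 \E\norm{\bm f^a-\bm x^a_{\mathrm{lin}}}_2^2,\\
\Bayes(\sigma)&=\frac1{nd}\sum\nolimits_a
 \E\norm{\bm f^a-\E[\bm f^a\mid\bm x^1,\dots,\bm x^d]}_2^2.
\end{align*}
No neural network, of any size or depth, has error below $\Bayes(\sigma)$. Both functions
are nondecreasing and take values in $[0,1/4]$. When $d=1$ and $\Cov(\bm f)$ has
eigenvalues $\lambda_i$,
\begin{equation}\label{eqn:wiener}
\Lin(\sigma)=\frac1n\sum\nolimits_i\frac{\lambda_i\sigma^2}{\lambda_i+\sigma^2}.
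\end{equation}

\paragraph{Intuition} For each value of an observation, we sample from the posterior, one
node at a time, always using the same random numbers. If the observation carries little
information, then each sampled bit is usually predictable from the earlier bits and the
random numbers. Now use $k$ such samples to divide the nodes into $2^k$ groups, and fill
each group from a separate sample. Total positivity makes this spliced sample predictable
as well, with a loss that is only polynomial in $k$.

On the other hand, splicing separates nodes that respond differently to the observation,
so that they no longer help to predict each other. Most nodes that respond at all must
therefore have a near copy among the earlier nodes, and this yields low dimension. Applied
directly, the argument needs $k$ to grow with $\log n$. We avoid this by revealing
information one scale at a time, so that each node needs to be separated only from those
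with which it is still correlated.

\paragraph{Further remarks} The best filter is the Wiener filter
$\bm W=\bm I-\sigma^2\Cov(\bm x)^{-1}$. For centered $\bm x$, it minimizes
$\E\norm{\bm W\bm x-\bm x}_2^2+2\sigma^2\tr\bm W$, which is a penalized reconstruction
loss like that of ASGC. It requires the noise level and the first two moments of the
observed feature, but no labels. We take these moments as known. The filter is a general
matrix, and we do not claim that it is a polynomial in the adjacency matrix.

\section{Motivating Example}
We consider a standard distribution for labels on a given graph, together with noisy
features.
\begin{definition}[Featured Potts Model]
Fix a weighted graph $\bm A$, a number of classes $r\ge2$, and $\beta\in\mathbb R$. A
featured Potts model (FPM) draws labels $\bm z\in[r]^n$ with probability proportional to
$\exp\big(\beta\sum_{u<v}A_{uv}\ind{z_u=z_v}\big)$. Its noiseless features are the class
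indicator vectors $\bm c_1,\dots,\bm c_r\in\{0,1\}^n$. The model is homophilous if
$\beta\ge0$ and heterophilous if $\beta<0$.
\end{definition}
With two classes, the endpoints of the edges of an odd cycle cannot all disagree. This
frustration lets heterophilous edges express parity checks, and hence a code.

\begin{theorem}[Effect of Frustration on Linear Filters]\label{thm:frustration}
For infinitely many $n$, there is a two-class FPM with $\beta=-1$, at most $16$ neighbors
per node, and weights $O(\log n)$, for which the single feature $\bm f=\bm c_1$ satisfies
\[
\Lin(\sigma)\ge\frac14\cdot\frac{\sigma^2}{\sigma^2+2}\quad\text{for all }\sigma,
\qquad
\Bayes(\sigma)\le\frac3{n^2}\quad\text{for }\sigma^2\le\frac n{96\log n}.
\]
\end{theorem}
\begin{proof}
Let $L=2^m$ with $m\ge3$, and start with code nodes $0,\dots,L-1$. For each $t\in[1,L-1]$
that is not a power of two, let $2^j$ be the largest power of two dividing $t$, and let
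$t'=t-2^{j+1}$. Form the quadruple $K_t=\{t'-1,t',t-1,t\}$ and add a new node $h_t$. The
total number of nodes satisfies $L\le n\le2L$. Give $\bm y=2\bm f-\bm1$ probability
proportional to
\[
\prod\nolimits_t n^{-\left(2y_{h_t}+\sum_{u\in K_t}y_u\right)^2}.
\]
Expanding the squares gives an FPM with $\beta=-1$ and weights $O(\log n)$. The map
$t\mapsto t'$ is injective, so each code node is in at most four quadruples, and every
node has at most $16$ neighbors.

Call $\bm y$ a ground state if all the squares vanish. Equivalently,
$\prod_{u\in K_t}y_u=-1$ and $y_{h_t}=-\frac12\sum_{u\in K_t}y_u$ for all $t$. Given the
earlier code nodes, exactly one choice of $(y_t,y_{h_t})$ makes the $t^\text{th}$ square
vanish, and the other three have weight at most $n^{-4}$. Thus there are $2^{m+1}$ ground
states, one for each assignment to node $0$ and the powers of two. All other states have
total probability at most $(1+3n^{-4})^n-1\le4n^{-3}$.

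The binary expansions of the members of $K_t$ sum to zero modulo $2$. Hence, on the code
nodes, the ground states are one fixed sign vector multiplied entrywise by the $2^{m+1}$
vectors $\big(\pm(-1)^{\langle\alpha,u\rangle}\big)_u$ with $\alpha\in\{0,1\}^m$. In a
uniform ground state, the code nodes are therefore orthonormal in $L^2$. The remaining
nodes are their image under a matrix of norm at most $2$. It follows that
$\E\,\bm y\bm y^\top\preceq(5+4n^{-2})\bm I$, so $\Cov(\bm f)\preceq2\bm I$. Each $f_v$
has variance $1/4$ by symmetry, and Equation~\ref{eqn:wiener} gives the first bound.

Distinct ground states differ on at least $L/2\ge n/4$ nodes. Decoding to the nearest one
fails with probability at most $2n\exp(-n/(32\sigma^2))+4n^{-3}\le3n^{-2}$, which gives
the second bound.
\end{proof}

Note that error $1/4$ is achieved without looking at the data. Thus, for
$1\ll\sigma^2\ll n/\log n$, linear filters learn almost nothing about these labels, while
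a nonlinear method recovers all of them with high probability. We next show that no such
gap can occur under total positivity.

\section{Theoretical Guarantees}
\begin{theorem}[Information Bounds Dimension]\label{thm:main}
Let $\bm f\in[0,1]^n$ be finitely valued and totally positive, let $Y$ be any random
variable on the same probability space, and let $0<\epsilon\le1$. There is a deterministic
matrix $\bm Q$ with at most $C\epsilon^{-13}I(\bm f;Y)$ orthonormal columns such that
\[
\E\norm{(\bm I-\bm Q\bm Q^\top)\big(\E[\bm f\mid Y]-\E\bm f\big)}_2^2\le\epsilon n.
\]
\end{theorem}
The proof uses four lemmas. For the first two, fix a totally positive law $\pi$ with full
support on $\{0,1\}^N$, and let $U=(U_1,\dots,U_N)$ have independent entries that are
uniform on $(0,1)$. A \emph{policy} is a measurable function $G=G(U)\in\{0,1\}^N$ such
that $G_i$ depends only on $U_1,\dots,U_i$. With $\ell(u)=\log\frac{1-u}u$, define
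\[
\cost(G)=\E_U\Big[-\log\pi(G)-\sum\nolimits_i\ell(U_i)G_i\Big].
\]
This is a binary form of the sequential perturbation objective of \citet{hazan2012}. The
\emph{sampler} of a law $\nu$ for $\bm s\in\{0,1\}^N$ is the policy defined recursively by
$G_i=\ind{U_i\le\nu(s_i=1\mid s_{<i}=G_{<i})}$. Its output has law $\nu$.

\begin{lemma}[Cheap Policies Are Predictable]\label{lem:cost}\leavevmode
\begin{enumerate}
\item[(a)] The sampler of $\nu$ has cost $D(\nu\|\pi)$.
\item[(b)] Cost is submodular:
$\cost(G\vee G')+\cost(G\wedge G')\le\cost(G)+\cost(G')$. For any policies
$G^1,\dots,G^m$,
\[
\sum\nolimits_{j=1}^m\cost\big(\ind{G^1+\dots+G^m\ge j}\big)
\le\sum\nolimits_{j=1}^m\cost(G^j).
\]
\item[(c)] Let $p_i=\pi(s_i=1\mid s_{<i}=G_{<i})$ and $\widehat G_i=\ind{U_i\le p_i}$.
Then $\cost(G)\ge0$ and $\sum_i\Pr[G_i\ne\widehat G_i]\le\sqrt{N\cost(G)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
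We have $\int_0^p\ell(u)\,du=-p\log p-(1-p)\log(1-p)$. For the sampler of $\nu$, the chain
rule then shows that $\E\sum_i\ell(U_i)G_i$ is the entropy of $\nu$, which proves (a).

Submodularity holds for each $U$ by Equation~\ref{eqn:tp}. A sorting network sorts all
coordinates of $G^1,\dots,G^m$ simultaneously, by repeatedly replacing two policies with
their maximum and minimum. This proves (b).

For (c), write $-\log\pi(G)=\sum_i\big(\ell(p_i)G_i-\log(1-p_i)\big)$. The integral above
gives $\E[(\ell(U_i)-\ell(p_i))\widehat G_i\mid U_{<i}]=-\log(1-p_i)$. Since
$\ell'\le-4$,
\[
\cost(G)=\sum\nolimits_i\E\big[(\ell(U_i)-\ell(p_i))(\widehat G_i-G_i)\big]
\ge4\sum\nolimits_i\E\big[|U_i-p_i|\,\ind{G_i\ne\widehat G_i}\big].
\]
Let $q_i=\Pr[G_i\ne\widehat G_i]$. Because $\Pr[|U_i-p_i|\le t]\le2t$, the
$i^\text{th}$ expectation on the right is at least $\int_0^{q_i/2}(q_i-2t)\,dt=q_i^2/4$.
Thus $\cost(G)\ge\sum_iq_i^2$, and we apply Cauchy--Schwarz.
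\end{proof}

Now let $(G^y)$ be a finite family of policies, and let $Y$ be a random index independent
of $U$. Draw independent copies $Y_1,\dots,Y_k$ of $Y$, and a further independent copy
$Y_\alpha$ for each $\alpha\in\{0,1\}^k$. Define the \emph{signature} of coordinate $i$ and
the \emph{spliced policy} $M$ by
\[
\alpha(i)=\big(G_i^{Y_1},\dots,G_i^{Y_k}\big),\qquad M_i=G_i^{Y_{\alpha(i)}}.
\]
Although $M$ combines $2^k$ policies, the next bound is polynomial in $k$. Its induction is
the one that \citet{razborov1992} uses to bound submodular complexity measures.

\begin{lemma}[Spliced Policies Are Predictable]\label{lem:splice}
Let $k\ge2$ and $H=\E\cost(G^Y)$. There is a rule that predicts each $M_i$ from $U$,
$Y_1,\dots,Y_k$, and $M_{<i}$, and makes at most $\sqrt{k^3NH}$ mistakes in expectation on
the coordinates whose signature is neither all zeros nor all ones.
\end{lemma}
\begin{proof}
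Condition on $Y_1,\dots,Y_k$. Write $X^h=G^{Y_h}$, $\Sigma=\sum_hX^h$, and
$c=\sum_h\cost(X^h)$. The complement $\bar X^h=\bm1-X^h$ may be expensive, so we first
modify the cost. For a policy $G$, put
\[
G^{[j]}=\ind{\Sigma+G\ge j+1},\qquad\psi(G)=\sum\nolimits_{j=1}^{k-1}\cost(G^{[j]}).
\]
The map $G\mapsto G^{[j]}$ preserves $\vee$ and $\wedge$, so $\psi$ is nonnegative and
submodular. Sorting $X^1,\dots,X^k,G$ as in Lemma~\ref{lem:cost}(b) gives
$\psi(G)\le c+\cost(G)$. Further, $(\bar X^h)^{[j]}=\ind{\Sigma-X^h\ge j}$, so sorting the
other $k-1$ policies gives $\psi(\bar X^h)\le c-\cost(X^h)$. Therefore
$\psi(X^h)+\psi(\bar X^h)\le2c$.

Fix $X=X^h$, and let $G,G'$ be identically distributed random policies. The policy that
equals $G$ where $X=1$ and $G'$ where $X=0$ has two expressions:
\[
G''=(G\wedge X)\vee(G'\wedge\bar X)=(G\vee\bar X)\wedge(G'\vee X).
\]
A nonnegative submodular function is subadditive under both $\vee$ and $\wedge$. Using
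each expression once, and then replacing $G'$ by $G$ inside the expectations, we obtain
\begin{align*}
2\E\psi(G'')&\le\E\big[\psi(G\wedge X)+\psi(G\vee X)\big]
 +\E\big[\psi(G\wedge\bar X)+\psi(G\vee\bar X)\big]\\
&\le2\E\psi(G)+\psi(X)+\psi(\bar X)\le2\E\psi(G)+2c.
\end{align*}
The policy $M$ is built from the $G^{Y_\alpha}$ by a complete binary tree of these
operations, with $X^h$ used at height $h$. Hence $\E\psi(M)\le(c+H)+kc$. Averaging over
$Y_1,\dots,Y_k$ gives $\E\psi(M)\le(k^2+k+1)H$.

If $\Sigma_i=j\in[1,k-1]$, then $M_i=M_i^{[j]}$, and we use the prediction of
Lemma~\ref{lem:cost}(c) for the policy $M^{[j]}$. It depends only on $U_i$, $\Sigma_{<i}$,
and $M_{<i}$. The expected number of mistakes is at most
\[
\E\sum\nolimits_{j=1}^{k-1}\sqrt{N\cost(M^{[j]})}
\le\sqrt{N(k-1)\,\E\psi(M)}\le\sqrt{k^3NH}.\qedhere
\]
\end{proof}

\begin{lemma}[Short Trees Have Small Nuclear Norm]\label{lem:tree}
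Let $b_0=0$, and let $b_1,\dots,b_N$ be random variables in $[-1,1]$. Suppose that these
$N+1$ points have a spanning tree of total length $\delta N$ in $L^1$. For every integer
$J\ge0$,
\[
\norm{(b_1,\dots,b_N)}_*\le N\big((J+1)\sqrt{8\delta}+2^{(1-J)/2}\big).
\]
\end{lemma}
\begin{proof}
Walking around the tree from $b_0$ gives positions $\tau_i\in[0,2\delta N]$ with $\tau_0=0$
and $\E|b_i-b_{i'}|\le|\tau_i-\tau_{i'}|$. Thus
$\E(b_i-b_{i'})^2\le2|\tau_i-\tau_{i'}|$. For each $j\ge0$, choose a representative in each
occupied interval $[l2^{-j},(l+1)2^{-j})$, using $b_0$ for $l=0$. Let $\bm b^{(j)}$ replace
each entry by its representative, and let $\bm b^{(-1)}=0$.

The difference $\bm b^{(j)}-\bm b^{(j-1)}$ has at most $2^{j+1}\delta N$ distinct nonzero
entries, each with second moment at most $2^{2-j}$. By Equation~\ref{eqn:nuclear}, its
nuclear norm is at most $N\sqrt{8\delta}$. Similarly,
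$\norm{\bm b-\bm b^{(J)}}_*\le2^{(1-J)/2}N$. The triangle inequality completes the proof.
\end{proof}

\begin{lemma}[One Scale of Information]\label{lem:scale}
Let $(Y,\bm s)\in\{0,1\}^T\times\{0,1\}^N$ be totally positive, with $1\le T\le N$. Let
$Z$ be a possibly empty subvector of $Y$, and let $V=\E\Var(\sum_is_i\mid Z)$. Then
\[
\norm{\E[\bm s\mid Y]-\E[\bm s\mid Z]}_*\le CN\,(T/N)^{1/11}\,(1+TV/N^2).
\]
\end{lemma}
\begin{proof}
Flip each bit independently with a small probability. The original and noisy bits are
jointly totally positive, so the noisy bits are totally positive by (P1). Both sides of the
claim are continuous in the law of $(Y,\bm s)$. We may therefore assume full support.

Let $\pi$ be the law of $\bm s$, and let $G^y$ be the sampler of its law given $Y=y$. By
Lemma~\ref{lem:cost}(a), $H=I(\bm s;Y)\le T$. By (P3) and induction on $i$, each
$G_i^y(U)$ is nondecreasing in $y$.

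For fixed $U$, regard $a_i=G_i^Y(U)$ as a function of $Y$, and define
\[
b_i=a_i-\E[a_i\mid Z],\qquad\Gamma_{ij}=\E\Cov(a_i,a_j\mid Z).
\]
These quantities depend on $U$, and $\Gamma_{ij}\ge0$ by (P1) and (P2). Since $(Y,G^Y)$
has the law of $(Y,\bm s)$, and further conditioning reduces expected variance,
\begin{equation}\label{eqn:average}
\E_U\,\bm b=\E[\bm s\mid Y]-\E[\bm s\mid Z],\qquad
\E_U\sum\nolimits_{i,j}\Gamma_{ij}\le V.
\end{equation}
Let $0<\gamma\le1$. Call $i$ \emph{fresh} if $a_i$ has $L^1$ distance at least $\gamma$
from each of the functions $0,1,a_1,\dots,a_{i-1}$. Freshness depends only on $U$.

We bound the mistakes in Lemma~\ref{lem:splice} from below. Fix $i$, and condition on $U$,
on $Y_1,\dots,Y_k$, on all $Y_\alpha$ with $\alpha\ne\alpha(i)$, and on the subvector of
$Y_{\alpha(i)}$ that corresponds to $Z$. The prediction of $M_i$ is now a function of the
bits $a_j(Y_{\alpha(i)})$ with $j<i$ and $\alpha(j)=\alpha(i)$. Applying
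Equation~\ref{eqn:newman} and averaging gives
\[
\Pr[\text{mistake at }i\mid U,Y_1,\dots,Y_k]
\ge\Gamma_{ii}-2\sum\nolimits_{j<i}\Gamma_{ij}\,\ind{\alpha(j)=\alpha(i)}.
\]
Suppose $i$ is fresh. Given $U$, each event $\alpha(j)=\alpha(i)$ with $j<i$ has
probability at most $e^{-\gamma k}$, and the signature of $i$ is constant with probability
at most $2e^{-\gamma k}$. So the probability, given $U$, of a mistake at $i$ with a
nonconstant signature is at least
$\Gamma_{ii}-2e^{-\gamma k}\sum_{j\le i}\Gamma_{ij}$. Lemma~\ref{lem:splice} and
Equation~\ref{eqn:average} now yield
\begin{equation}\label{eqn:fresh}
\E_U\sum\nolimits_{i\text{ fresh}}\Gamma_{ii}\le\sqrt{k^3NT}+2e^{-\gamma k}V.
\end{equation}

For each $U$, we build a tree on $0,b_1,\dots,b_N$. If $i$ is fresh, join $b_i$ to $0$, by
an edge of length $\E|b_i|=2\Gamma_{ii}$. Otherwise, join it to $0$ or to an earlier $b_j$
by an edge of length at most $2\gamma$. This is possible because subtracting conditional
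expectations at most doubles $L^1$ distances. Write $\delta N$ for the total length, and
choose
\[
\rho=T/N,\qquad\gamma=\rho^{1/5},\qquad k=2+\lceil2\gamma^{-1}\log(1/\rho)\rceil.
\]
By Equation~\ref{eqn:fresh},
\[
\E_U\delta\le2\gamma+2\sqrt{k^3\rho}+4\rho^2V/N
\le C\rho^{1/5}\log^{3/2}(e/\rho)\,(1+TV/N^2).
\]
Apply Lemma~\ref{lem:tree} with $J=\lceil\log_2(1/\rho)\rceil$. By Jensen's inequality,
\[
\norm{\E_U\,\bm b}_*\le\E_U\norm{\bm b}_*
\le CN\rho^{1/10}\log^{7/4}(e/\rho)\,(1+TV/N^2).
\]
The logarithm is absorbed by lowering the exponent to $1/11$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $I=I(\bm f;Y)$ and $\bm m=\E[\bm f\mid Y]-\E\bm f$. If $I=0$, then $\bm m=0$.
Otherwise, fix an integer $N\ge I$.

A \emph{probe} is a uniformly random pair $(v,\theta)\in[n]\times[0,1]$, and its answer is
the bit $\ind{f_v>\theta}$. Draw two sequences of independent probes, independently of
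$(\bm f,Y)$. The first has answers $B_1,B_2,\dots$. The second has nodes
$R=(v_1,\dots,v_N)$ and answers $s_1,\dots,s_N$. For fixed probes, the answers are totally
positive by (P1). Below, nuclear norms and conditional expectations are taken with the
probes fixed, and outer expectations average over the probes. We write $\bm m_R$ for
$(m_{v_1},\dots,m_{v_N})$, and set $\bm m^t=\E[\bm f\mid B_{\le t}]-\E\bm f$.

\emph{Summing over scales.} Let $1\le T\le N$ and $T'=\lfloor T/2\rfloor$. Apply
Lemma~\ref{lem:scale} with $B_{\le T}$ and $B_{\le T'}$ in the roles of $Y$ and $Z$. Given
$\bm f$, the answers to random probes are independent bits with a common mean. If $T\ge2$,
then $T'\ge T/3$, so
\[
\E V\le\E\Big(\sum\nolimits_is_i-\frac N{T'}\sum\nolimits_{j\le T'}B_j\Big)^2
\le\frac N4+\frac{N^2}{4T'}\le\frac{N^2}T.
\]
If $T=1$, the bound $V\le N^2/T$ is trivial. Averaging $s_i$ over its threshold gives
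$f_{v_i}$, so convexity of the norm implies
$\E\|(\bm m^T-\bm m^{T'})_R\|_*\le CN(T/N)^{1/11}$. Halving repeatedly until we reach
$\bm m^0=0$, and summing a geometric series, we obtain
\begin{equation}\label{eqn:scales}
\E\norm{\bm m^t_R}_*\le CN(t/N)^{1/11}\qquad\text{for }0\le t\le N.
\end{equation}

\emph{Replacing $Y$ by probes.} Let
$\bm e^t=\E[\bm f\mid Y,B_{\le t}]-\E[\bm f\mid B_{\le t}]$. For any integer $L\ge1$, the
chain rule, Pinsker's inequality, and Jensen's inequality over the threshold of probe
$t+1$ give
\[
I\ge\sum\nolimits_{t=0}^{L-1}\E\,I(Y;B_{t+1}\mid B_{\le t})
\ge\frac2n\sum\nolimits_{t=0}^{L-1}\E\norm{\bm e^t}_2^2.
\]
So some $t<L$ has $\E\norm{\bm e^t}_2^2\le nI/L$. By Equation~\ref{eqn:nuclear},
$\E\norm{\bm e^t_R}_*\le N\sqrt{I/L}$. For all fixed probes, we have
$\bm m=\E[\bm m^t+\bm e^t\mid Y]$. Take $L=\lceil N(I/N)^{11/13}\rceil$, so that
$t\le N(I/N)^{11/13}\le L$. Together with Equation~\ref{eqn:scales}, this gives an absolute
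constant $C_0\ge1$ such that
\[
\E\norm{\bm m_R}_*\le C_0N(I/N)^{1/13}.
\]

\emph{Finding the subspace.} Choose $N=\lceil(C_0/\epsilon)^{13}I\rceil$, so that
$\E\norm{\bm m_R}_*\le\epsilon N$. Let $\Delta_i$ be the $L^2$ distance from $m_{v_i}$ to
the span of $m_{v_1},\dots,m_{v_{i-1}}$. Applying Equation~\ref{eqn:nuclear} to the
Gram--Schmidt vectors gives $\sum_i\Delta_i\le\norm{\bm m_R}_*$. Since $\Delta_i\le1$, some
$i\le N$ has $\E\Delta_i^2\le\epsilon$.

Fix $v_1,\dots,v_{i-1}$ so that this bound still holds on average over $v_i$. Then there is
an $n\times(i-1)$ matrix $\bm P$ with
$\E\|\bm m-\bm P(m_{v_1},\dots,m_{v_{i-1}})^\top\|_2^2\le\epsilon n$. Take the columns of
$\bm Q$ to be an orthonormal basis for the column span of $\bm P$. There are at most
$N-1\le(C_0/\epsilon)^{13}I$ of them.
\end{proof}

Note that positive association, property (P2), would not be enough. Let
$\xi_1,\dots,\xi_h$ be independent fair bits, and consider the $n=\binom h2$ products
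$\xi_i\xi_j$. They satisfy (P2) and have entropy $O(\sqrt n)$, yet their covariance is at
least $\bm I/16$. We now return to denoising.

\begin{theorem}[Effect of Linear Filters on Totally Positive Features]\label{thm:filter}
Suppose that each of $\bm f^1,\dots,\bm f^d\in[0,1]^n$ is finitely valued and totally
positive, with arbitrary dependence between the features. Let $0<\epsilon\le1$.
\begin{enumerate}
\item[(a)] With $\kappa=C\sqrt d\,\epsilon^{-7}$, every $\sigma>0$ satisfies
$\Lin(\sigma)\le\Bayes(\kappa\sigma)+\epsilon$.
\item[(b)] For all but $C\epsilon^{-1}\log(2d/\epsilon)$ integers $j$, we have
$\Lin(2^j)\le\Bayes(2^j)+\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $Y$ consist of all the features at noise level $\kappa\sigma$. Each noiseless entry has
variance at most $1/4$, so the Gaussian channel bound gives
$I(\bm f^a;Y)\le nd/(8\kappa^2\sigma^2)$. Apply Theorem~\ref{thm:main} to $\bm f^a$ with
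accuracy $\epsilon/2$, and let $k$ be the number of columns of $\bm Q$. The filter
$\bm W_a=\bm Q\bm Q^\top$ has total error
\[
\E\norm{(\bm I-\bm Q\bm Q^\top)(\bm f^a-\E\bm f^a)}_2^2+\sigma^2k
\le\E\norm{\bm f^a-\E[\bm f^a\mid Y]}_2^2+\frac{\epsilon n}2+\sigma^2k,
\]
because $\bm f^a-\E[\bm f^a\mid Y]$ is orthogonal to every function of $Y$. The last term is
at most $\epsilon n/2$ once $\kappa^2\ge Cd\epsilon^{-14}$. This proves (a).

For (b), apply (a) with accuracy $\epsilon/2$, and let $L=\lceil\log_2\kappa\rceil$. Every
exceptional $j$ has $\Bayes(2^{j+L})-\Bayes(2^j)>\epsilon/2$. These differences are
nonnegative, and their sum over all $j$ is at most $L/4$. Hence there are at most
$L/(2\epsilon)$ exceptions.
\end{proof}

The filter in this proof has the same form, $\bm Q\bm Q^\top$, as the one that
\citet{chanpuriya2022} obtain for block models. For a single feature, we show in
Appendix~\ref{app:threshold} that the linear and Bayes filters also have the same recovery
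thresholds at equal noise. Here we turn to classification.

\begin{theorem}[Effect of Linear Filters on FPM Networks]\label{thm:potts}
Consider a homophilous FPM with $r$ classes on any graph, or a heterophilous FPM with $r=2$
classes on a bipartite graph. Both conclusions of Theorem~\ref{thm:filter} hold with $d=r$.
Further, assign each node to the class with the largest Wiener-filtered feature. For all but
$Cr\epsilon^{-2}\log(2r/\epsilon)$ of the noise levels $\sigma=2^j$, the expected fraction
of misclassified nodes is within $\epsilon$ of the least achievable by any classifier.
\end{theorem}
\begin{proof}
In a homophilous FPM, each $\bm c_a$ is totally positive; see Appendix~\ref{app:potts}. In
the bipartite case, exchanging the two classes on one side gives a homophilous FPM. This
replaces each $f_v^a$ on that side by $1-f_v^a$, which changes neither $\Lin$ nor $\Bayes$.
So Theorem~\ref{thm:filter} applies in both cases.

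Let $\bm p_v\in\mathbb R^r$ be the posterior class probabilities of node $v$, and let
$\hat{\bm p}_v$ be its filtered features. By orthogonality,
$\frac1n\sum_v\E\norm{\hat{\bm p}_v-\bm p_v}_2^2=r\,(\Lin(\sigma)-\Bayes(\sigma))$.
Choosing the largest entry of $\hat{\bm p}_v$ in place of the largest entry of $\bm p_v$
adds at most $\sqrt2\norm{\hat{\bm p}_v-\bm p_v}_2$ to the conditional probability of
error. Now use Theorem~\ref{thm:filter}(b) with accuracy $\epsilon^2/(2r)$.
\end{proof}

\section{Related Work}
\paragraph{Linear and nonlinear graph models} Our starting point is the block model
guarantee of \citet{chanpuriya2022}. \citet{jia2022} derive linear graph convolutions as
optimal predictors on arbitrary graphs, under a Gaussian field, where conditional
expectations are automatically linear. For discrete labels, comparisons with optimal
inference have concentrated on contextual block
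models~\citep{baranwal2023,duranthon2025,baranwal2026}. Those works analyze particular
architectures on random graphs. Our bounds are coarser, but hold for every totally positive
law. They do not cover sampled block models in general, since absent edges can make the
labels negatively dependent given the graph.

\paragraph{Reconstruction on trees} The closest precedent for linear methods matching all
others concerns the two-class model on a tree. \citet{evans2000} reconstruct the root from a
weighted sum of distant labels when a certain capacity is positive. \citet{pemantle2010}
show that no method succeeds otherwise, for interactions bounded away from zero and
infinity. With five or more classes, nonlinear reconstruction can succeed below the linear
threshold~\citep{sly2011}. This is compatible with Theorem~\ref{thm:potts}, which averages
over all nodes of a finite graph.

\paragraph{Entropy and dependence} Without positivity, small pairwise correlations are
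compatible with logarithmic entropy~\citep{albanna2017}. Theorem~\ref{thm:frustration}
realizes the classical example, a Hadamard code, with heterophilous edges. Measure
decompositions~\citep{montanari2008,raghavendra2012,eldan2020} show that revealing a little
information makes the remaining covariance small, and our replacement of $Y$ by probes is
the chain rule argument from this literature. Theorem~\ref{thm:main} concerns the
complementary part, the covariance of the conditional mean. To our knowledge, no earlier
work bounds its effective dimension for all totally positive laws.

\paragraph{Sources of the techniques} Lemma~\ref{lem:cost} builds on the identity of
\citet{hazan2012}. Sequential couplings also underlie the entropic proof of the four
functions theorem by \citet{gozlan2021}. Lemma~\ref{lem:splice} combines the induction of
\citet{razborov1992} with a familiar device from monotone circuit complexity: among inputs
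of a fixed weight, the negation of one bit is a threshold function of the others. The new
steps are to apply these tools to posterior samplers, to oppose them to
Equation~\ref{eqn:newman}, and to sum the resulting bounds over scales of information.

\section{Conclusion}
We prove that the predictable part of any bounded, finitely valued, totally positive signal
has approximate dimension proportional to the information used to predict it. For these
signals, and at any fixed accuracy, a linear filter is therefore as good as any other
denoiser up to a constant factor in the noise. The same holds for two heterophilous classes
on a bipartite graph, whereas frustrated heterophily can make nonlinearity essential.

These results concern the best filter given the population moments. The constants are large
and the exponents are not optimized, so the guarantees are informative mainly when
individual features are weak and the graph must do most of the work. We leave open the
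optimal exponent in Theorem~\ref{thm:main}, and the question of when a comparable filter
can be learned efficiently from a single network.

\section{Appendix}
\subsection{Total Positivity of Multi-Class FPMs}\label{app:potts}
The fact that each class indicator of a homophilous Potts model is totally positive is
known~\citep{haggstrom1999}. We include a short proof for weighted graphs. Let
$J_e=\beta A_e\ge0$ and $q=r-1\ge1$. For a set $W$ of nodes, let $E(W)$ be the set of edges
contained in $W$. For a set $F$ of edges, let $k(F)$ be the number of components of
$([n],F)$, and put
\[
\omega(F)=q^{k(F)}\prod\nolimits_{e\in F}\big(\exp(J_e)-1\big).
\]
Sum over the assignments of the other $q$ classes to $W$, expanding the factor of each edge.
The probability that class $a$ occupies exactly $[n]\setminus W$ is then proportional to
\[
\exp\Big(\sum\nolimits_{e\cap W=\emptyset}J_e\Big)\cdot q^{|W|-n}\cdot
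\sum\nolimits_{F\subseteq E(W)}\omega(F).
\]
The first two factors satisfy Equation~\ref{eqn:tp} as functions of $W$. Also, $\omega$
satisfies it as a function of $F$, because an edge that merges two components of a larger
edge set also merges two components of a smaller one. If $F\subseteq E(W)$ and
$F'\subseteq E(W')$, then $F\cup F'\subseteq E(W\cup W')$ and
$F\cap F'\subseteq E(W\cap W')$. So the four functions theorem gives
Equation~\ref{eqn:tp} for the third factor. Finally, the inequality is unchanged when all
coordinates are complemented, so $\bm c_a$ is totally positive.

\subsection{Recovery Thresholds at Equal Noise}\label{app:threshold}
\begin{theorem}[Linear and Bayes Thresholds Agree]
Consider any sequence of single, finitely valued, totally positive features in $[0,1]^n$,
and any sequence of noise levels $\sigma$. Let $V=\frac1n\sum_v\Var(f_v)$. Then
$V-\Lin(\sigma)\to0$ if and only if $V-\Bayes(\sigma)\to0$, and $\Lin(\sigma)\to0$ if and
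only if $\Bayes(\sigma)\to0$.
\end{theorem}
\begin{proof}
One direction of each claim follows from $\Bayes\le\Lin\le V$. By
Equation~\ref{eqn:wiener} and Theorem~\ref{thm:filter}(a), with
$\kappa=C\epsilon^{-7}\ge1$,
\[
V-\Lin(\sigma)=\frac1n\sum\nolimits_i\frac{\lambda_i^2}{\lambda_i+\sigma^2}
\ge\frac{V-\Lin(\sigma/\kappa)}{\kappa^2}
\ge\frac{V-\Bayes(\sigma)-\epsilon}{\kappa^2}.
\]
This proves the first claim. For the second, by Theorem~\ref{thm:filter}(a), it suffices to
show that $\Bayes(\sigma)\to0$ implies $\Bayes(\kappa\sigma)\to0$ for each fixed $\kappa>1$.

Let $B$ be the answer to a random probe, and let $g(\sigma)=\E\Var(B\mid\bm x)$, where the
probe is known. If $\bm f'$ is an independent draw from the posterior and $v$ is uniform,
then $g(\sigma)=\frac12\E|f_v-f'_v|$ and $\Bayes(\sigma)=\frac12\E(f_v-f'_v)^2$. Hence
$2g^2\le\Bayes\le g$.

An observation at noise level $\sigma$ is equivalent to an observation $\bm x'$ at level
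$\kappa\sigma$, together with a second observation $\bm x''$ whose independent noise has
level at least $\sigma$. Condition on the probe and on $\bm x'$. The posterior is totally
positive, since the likelihood is a product over nodes. Let $q$ be the posterior variance of
$B$, and let $\chi$ be its posterior covariance with $\sum_uf_u$.

Suppose $q>0$. By (P2), the law of $\bm f$ given $B=1$ stochastically dominates its law
given $B=0$. So they have a coupling with $\bm f^+\ge\bm f^-$~\citep{strassen1965}, and
$\E\norm{\bm f^+-\bm f^-}_2^2\le\E\sum_u(f_u^+-f_u^-)=\chi/q$. By convexity, the
corresponding densities $p_1,p_0$ of $\bm x''$ satisfy
$D(p_1\|p_0)\le\chi/(2\sigma^2q)$. Writing $p$ for the density of $\bm x''$ without
conditioning on $B$, Jensen's inequality gives
\[
\E\Var(B\mid\bm x'')=q\,\E_{p_1}[p_0/p]
\ge q\,e^{D(p_1\|p)-D(p_1\|p_0)}\ge q\,e^{-\chi/(2\sigma^2q)}.
\]
The right side, taken as $0$ when $q=0$, is convex in $(q,\chi)$. Averaging over the probe
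and $\bm x'$, we have $\E q=g(\kappa\sigma)$. We also have
$\E\chi=\frac1n\E\Var(\sum_uf_u\mid\bm x')\le\kappa^2\sigma^2$, by comparison with the
estimator $\sum_ux'_u$. Therefore
\[
g(\sigma)\ge g(\kappa\sigma)\exp\Big(-\frac{\kappa^2}{2g(\kappa\sigma)}\Big),
\]
so $g(\sigma)\to0$ implies $g(\kappa\sigma)\to0$, as required.
\end{proof}

\end{document}
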